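# A SHORT PROOF OF THE LIKELIHOOD RATIO LIMIT FOR A MONOTONE FAILURE RATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Banerjee (2008) showed that the likelihood ratio statistic for the value of a monotone hazard, computed from right-censored data, has a pivotal limit $\mathbb D$ under the null hypothesis. We give a short proof under the same regularity conditions, which include a nonzero derivative at the interior point being tested. The statistic is written exactly as an area between a monotone score function and the axis. The score is the difference of two one-sided minima of a cumulative sum, and $\mathbb D$ is the same functional of Brownian motion with parabolic drift. The theorem therefore reduces to the convergence of minimum values. No expansion of the likelihood and no asymptotic theory for the estimators is needed.

*Key words and phrases:* Cumulative sum, level sets, likelihood ratio statistic, monotone hazard rate, profile score, right censoring.

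## 1. Introduction

Wear tends to raise the failure rate of a component, and recovery tends to lower that of a patient. When the direction of change is known, the hazard function $\lambda$ can be estimated by maximum likelihood without smoothing. Confidence intervals are less immediate, because the limit law of the estimator at a point $t_0$ depends on $\lambda'(t_0)$.

Theorem 3.1 of Banerjee (2008) removes this obstacle. Under conditions (i)–(iii) of Section 3, the likelihood ratio statistic for a true hypothesis $\lambda(t_0)=\theta_0$ has a limit law free of unknown parameters, so intervals can be obtained by inverting the test.

This paper gives a simpler proof of that theorem. The statistic is a difference of two maximum values, and we compute this difference directly, without studying the asymptotic behaviour of the maximizers. The proof consists of two deterministic identities and one lemma on binomial counts.

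## 2. Background

Huang and Wellner (1995) obtained the cube-root limit of the maximum likelihood estimator (MLE) of a monotone hazard under right censoring. The law of $\mathbb D$ first appeared in the work of Banerjee and Wellner (2001) on current status data, and Banerjee (2007) extended their result to monotone response models.

The proof for hazards in Banerjee (2008) expands the log-likelihood to second order, simplifies the linear term using the block structure of the MLEs, and replaces empirical measures by their limits through a Donsker class argument. It also needs rates for both MLEs, a bound on the set where they differ, and their joint convergence as processes. For the last of these it refers to a sketch given elsewhere. Nane (2015) gives a detailed treatment in the Cox model, starting from Kuhn–Tucker characterizations of the two MLEs. Groeneboom and Jongbloed (2015) give a different proof for current status data, treat monotone densities, and note that their approach can be adopted for hazards. They insert a Lagrange multiplier into the cumulative sum diagram and bound it in order to control the constrained MLE. All these arguments work through the fitted functions.

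Our starting point is that an isotonic problem can be solved one level set at a time. This idea is known: see Polonik (1998) and especially Jordan, Mühlemann and Ziegel (2022), who use the mixture representations of Ehm, Gneiting, Jordan and Krüger (2016). We also use the switching relation between slopes and minimizers, due to Groeneboom (1985). Localization by comparing noise with a parabolic drift is standard (Kim and Pollard (1990)), and we carry it out with the classical reverse martingale for the empirical distribution function (Shorack and Wellner (1986)). The contribution here is to express both the likelihood ratio and $\mathbb D$ through level sets, which makes the steps listed in the previous paragraph unnecessary.

Section 3 describes the model and states the results, Section 4 concludes, and the Appendix contains all proofs. We first describe the limit.

Let $W$ be standard two-sided Brownian motion with $W(0)=0$, and put $\mathbb X(z)=W(z)+z^2$. Let $g$, $g_L$ and $g_R$ be the left derivatives of the greatest convex minorants of $\mathbb X$ on $\mathbb R$, $(-\infty,0]$ and $(0,\infty)$, respectively. Set $g^0=g_L\wedge0$ on $(-\infty,0]$ and $g^0=g_R\vee0$ on $(0,\infty)$. By definition,
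$$
\mathbb D=\int\{g(z)^2-g^0(z)^2\}\,dz .
$$

Write $x_+=x\vee0$ and $x_-=(-x)\vee0$. For a continuous nonincreasing function $\phi$ on $\mathbb R$, define
$$
J(\phi)=\int_{-\infty}^0\phi(u)_-\,du+\int_0^\infty\phi(u)_+\,du .
$$
If $\phi$ has a zero, this is the area between its graph and the axis from the origin to that zero. Finally, let
$$
s(u)=\min_{z\ge0}\{\mathbb X(z)-uz\}-\min_{z\le0}\{\mathbb X(z)-uz\}. \tag{2.1}
$$

**Lemma 2.1.** *Almost surely, $s$ is continuous and nonincreasing, $s(u)\to\mp\infty$ as $u\to\pm\infty$, and $\mathbb D=2J(s)$.*

## 3. The Likelihood Ratio Method

**The model with right censoring.** A positive lifetime $X$ has distribution function $F$ and hazard $\lambda$. An independent censoring time $Y$ has distribution function $K$. The data are $n$ independent copies $(T_i,\delta_i)$ of $(X\wedge Y,1\{X\le Y\})$. The distribution function $H$ of $T_i$ satisfies $\overline H=\overline F\,\overline K$, where $\overline F=1-F$ and so on. Let $\tau_F,\tau_K,\tau_H$ be the right endpoints of the supports. The conditions of Banerjee (2008) are as follows.

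(i) $\tau_K<\infty$ and $0<t_0<\tau_H=\tau_K<\tau_F$.

(ii) $F$ and $K$ have densities, which are continuous near $t_0$ and positive at $t_0$.

(iii) $\lambda$ has a continuous derivative near $t_0$, and $\lambda'(t_0)\ne0$.

Let $0=T_{(0)}<T_{(1)}<\dots<T_{(n)}$ be the ordered times, with indicators $\delta_{(i)}$. Put
$$
w_i=(n-i+1)(T_{(i)}-T_{(i-1)}),\qquad m=\#\{i\ge1:T_{(i)}\le t_0\}.
$$
A hazard that equals $x_i\ge0$ on $(T_{(i-1)},T_{(i)}]$ has log-likelihood
$$
l_n(x)=\sum_{i=1}^n\{\delta_{(i)}\log x_i-w_ix_i\}, \tag{3.1}
$$
with $0\log0=0$. For a nondecreasing hazard and $\theta>0$, the likelihood ratio statistic for $\lambda(t_0)=\theta$ is $2\log\xi_n(\theta)$, where
$$
\log\xi_n(\theta)=\max_{x_1\le\dots\le x_n}l_n(x)\;-\max_{x_1\le\dots\le x_m\le\theta\le x_{m+1}\le\dots\le x_n}l_n(x). \tag{3.2}
$$

For each level $a>0$, define
$$
C_a(k)=\sum_{i=1}^k(\delta_{(i)}-aw_i),\qquad S_n(a)=\min_{m\le k\le n}C_a(k)-\min_{0\le k\le m}C_a(k).
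$$
The next lemma is deterministic. It holds for any $w_i>0$, $\delta_{(i)}\in\{0,1\}$ and $0\le m\le n$.

**Lemma 3.1.** *The function $S_n$ is continuous and nonincreasing, and for every $\theta>0$,*
$$
\log\xi_n(\theta)=\int_0^\theta S_n(a)_-\,\frac{da}{a}+\int_\theta^\infty S_n(a)_+\,\frac{da}{a}. \tag{3.3}
$$

By Lemmas 2.1 and 3.1, the main theorem comes down to showing that a rescaled version of $S_n$ converges to $s$.

**Theorem 3.1** (Banerjee (2008)). *Suppose that $\lambda$ is nondecreasing, that (i)–(iii) hold, and that $\lambda(t_0)=\theta_0$. Then $2\log\xi_n(\theta_0)\to_d\mathbb D$.*

**Remark.** Differentiating (3.3) shows that $S_n(\theta)$ is the derivative of the profile log-likelihood with respect to $\log\theta$. It is thus a profile score, and a counterpart of the Lagrange multiplier of Groeneboom and Jongbloed (2015). Since $S_n$ is nonincreasing, $\log\xi_n$ is convex in $\log\theta$, and the confidence sets $\{\theta>0:2\log\xi_n(\theta)\le q\}$ are intervals.

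**Decreasing hazards.** For a nonincreasing hazard, define $\xi_n$ by reversing the inequalities in (3.2).

**Corollary 3.1.** *With this definition, Theorem 3.1 holds with "nonincreasing" in place of "nondecreasing".*

**Unimodal and U-shaped hazards.** Suppose that $\lambda$ is monotone on $(0,M]$ and monotone in the opposite direction on $[M,\tau_H]$, where $0<M<\tau_H$. Given an estimator $\hat M_n$, let $m_n=\#\{i:T_i\le\hat M_n\}$. Maximize (3.1) with the first $m_n$ and the last $n-m_n$ coordinates separately monotone in the corresponding directions. Under the null hypothesis, also insert $\theta_0$ as in (3.2) into the chain of inequalities on the side of $\hat M_n$ that contains $t_0$. Let $\log\xi_n(\theta_0)$ be the difference of the two maxima. Banerjee (2008) states the limit for this statistic but omits a rigorous derivation.

**Corollary 3.2.** *In this setting, assume (i)–(iii), $\lambda(t_0)=\theta_0$, $t_0\ne M$ and $\hat M_n\to_pM$. Assume also that $\lambda$ is positive on some open interval with right endpoint $M$. Then $2\log\xi_n(\theta_0)\to_d\mathbb D$.*

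The positivity assumption is automatic for a unimodal hazard that is continuous at $M$, and for a U-shaped hazard with a unique minimum.

## 4. Conclusion

The statistic and its limit are both twice the area $J$ of a monotone score. Each score is a difference of minimum values, which are Lipschitz in the uniform norm, whereas slopes of convex minorants are not. This accounts for the brevity of the proof. The argument still needs a quadratic drift at an interior point, so it does not address boundary points, flat stretches of the hazard, or the mode itself.

## Appendix

**Proof of Lemma 2.1.** Fix a continuous path with $W(z)=o(|z|)$ as $|z|\to\infty$. The minima in (2.1) are attained. As functions of $u$ they are finite and concave, hence continuous. The first is nonincreasing and the second nondecreasing. For $u\ge0$,
$$
s(u)\le\mathbb X(1)-u-\min_{z\le0}\mathbb X(z),
$$
which tends to $-\infty$. Replacing $\mathbb X(z)$ by $\mathbb X(-z)$ turns $s(u)$, $g(z)$ and $g^0(z)$ into $-s(-u)$, $-g(-z)$ and $-g^0(-z)$, the last two outside a countable set. Hence $s(u)\to\infty$ as $u\to-\infty$, and it remains only to prove
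$$
\int\{g(z)_+^2-g^0(z)_+^2\}\,dz=2\int_0^\infty s(u)_+\,du. \tag{A.1}
$$

Let $p(u)$ and $q(u)$ be the largest minimizers of $\mathbb X(z)-uz$ over $\mathbb R$ and over $[0,\infty)$. They are nondecreasing in $u$, and $p\le q$. The line of slope $u$ through $(p(u),\mathbb X(p(u)))$ lies below $\mathbb X$, so it supports the greatest convex minorant at $p(u)$. Thus $g(z)\le u$ for $z\le p(u)$, and $g(z)\ge u$ for $z>p(u)$. For $u>0$ the same holds for $g^0$ and $q$. Consequently
$$
g(z)_+^2=\int_0^\infty2u\,1\{p(u)<z\}\,du,\qquad g^0(z)_+^2=\int_0^\infty2u\,1\{q(u)<z\}\,du .
$$
By Tonelli's theorem, the left side of (A.1) equals $2\int_0^\infty u\{q(u)-p(u)\}\,du$.

On the other hand,
$$
s(u)_+=\min_{z\ge0}\{\mathbb X(z)-uz\}-\min_{z\in\mathbb R}\{\mathbb X(z)-uz\}.
$$
These two concave functions of $u$ have supergradients $-q(u)$ and $-p(u)$, and they agree for large $u$. Therefore $s(u)_+=\int_u^\infty\{q(v)-p(v)\}\,dv$. Integrating over $u>0$ gives (A.1). ∎

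**Proof of Lemma 3.1.** Subtract $C_a(m)$ from both minima in $S_n(a)$. The affine function $a\mapsto C_a(k)-C_a(m)$ is nonincreasing for $k\ge m$ and nondecreasing for $k\le m$. This gives the first assertion.

For a nondecreasing vector $x$, let $k_x(a)=\#\{i:x_i\le a\}$. If $x$ and $y$ are nondecreasing and have finite log-likelihood, then
$$
l_n(x)-l_n(y)=\sum_{i=1}^n\int_{y_i}^{x_i}(\delta_{(i)}-aw_i)\,\frac{da}a=\int_0^\infty\{C_a(k_y(a))-C_a(k_x(a))\}\,\frac{da}a. \tag{A.2}
$$
In the unconstrained problem, $k_x(a)$ ranges over $\{0,\dots,n\}$. The null constraint says exactly that $k_x(a)\le m$ for $a<\theta$ and $k_x(a)\ge m$ for $a\ge\theta$.

In either problem, let $\kappa(a)$ be the largest minimizer of $C_a$ over the permitted range. For $j<k$, the difference $C_a(k)-C_a(j)$ decreases to $-\infty$ as $a$ grows. Hence $\kappa$ is nondecreasing and eventually equals $n$. The vector $x_i=\inf\{a>0:\kappa(a)\ge i\}$ is therefore feasible, and $k_x=\kappa$ except at finitely many points. Its log-likelihood is finite: if $\delta_{(i)}=1$, then for small $a$ we have $C_a(k)>0=C_a(0)$ for all $k\ge i$, so $x_i>0$. By (A.2), this vector is optimal.

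Apply (A.2) to the two optimal vectors. The expression in braces becomes the constrained minimum of $C_a$ less its overall minimum. This is $S_n(a)_-$ for $a<\theta$ and $S_n(a)_+$ for $a>\theta$. ∎

We turn to the probabilistic part. Besides the Lindeberg and continuous mapping theorems and Doob's $L^2$ inequality, we use Kolmogorov's bound $\|H_n-H\|_\infty=O_p(n^{-1/2})$, where $H_n$ is the empirical distribution function of the $T_i$. We also use two textbook criteria (Billingsley (1999), Theorems 13.5 and 3.2).

(W1) Suppose the finite-dimensional laws of càdlàg processes $B_n$ on $[-L,L]$ converge to those of a continuous process $B$. Suppose also that, for some constant $C$, all large $n$ and all $x\le y\le z$,
$$
E[\{B_n(y)-B_n(x)\}^2\{B_n(z)-B_n(y)\}^2]\le C(z-x)^2 .
$$
Then $B_n\to_dB$ in $D[-L,L]$.

(W2) In a separable metric space, suppose that $U_{nL}\to_dU^L$ as $n\to\infty$ and $U^L\to_dU$ as $L\to\infty$. If $\lim_L\limsup_nP\{d(U_n,U_{nL})>\epsilon\}=0$ for every $\epsilon>0$, then $U_n\to_dU$.

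Assume the hypotheses of Theorem 3.1. The constants $\theta_0$, $r=\overline H(t_0)$ and $b=|\lambda'(t_0)|/2$ are positive. For $t\in[0,\tau_H]$, measure failures and exposure from $t_0$ by
$$
V_n(t)=\frac1n\sum_{i=1}^n\delta_i\big(1\{T_i\le t\}-1\{T_i\le t_0\}\big),\qquad G_n(t)=\int_{t_0}^t\overline H_n(y)\,dy .
$$
Their means are $V(t)=\int_{t_0}^t\lambda\overline H$ and $G(t)=\int_{t_0}^t\overline H$. The ratios
$$
\frac{V(t)}{t-t_0}\qquad\text{and}\qquad\frac{V(t)-\theta_0G(t)}{(t-t_0)^2}=\frac1{(t-t_0)^2}\int_{t_0}^t(\lambda-\theta_0)\overline H
$$
extend continuously to $t_0$, with values $r\theta_0$ and $rb$. Both are positive throughout $[0,\tau_H]$, the second because $\lambda$ is nondecreasing and $\lambda'(t_0)>0$. By compactness, there are constants $c_1,c_2>0$ such that
$$
|V(t)|\le c_1|t-t_0|,\qquad V(t)-\theta_0G(t)\ge c_2(t-t_0)^2\qquad\text{on }[0,\tau_H]. \tag{A.3}
$$
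This is our only use of the global monotonicity of $\lambda$.

Choose the scales $h=\{\theta_0/(nrb^2)\}^{1/3}$ and $\sigma=\theta_0/(bh)$, so that
$$
\sigma^2=nr\theta_0h,\qquad\sigma=nrbh^2 .
$$
Put $a_u=\theta_0e^{u/\sigma}$. With $z$ always restricted by $t_0+hz\in[0,\tau_H]$, define
$$
Z_n(u,z)=\frac n\sigma(V_n-a_uG_n)(t_0+hz),\qquad B_n(z)=\frac n\sigma(V_n-V)(t_0+hz).
$$

**Lemma A.1.** *Fix $A>0$.*

(a) *For each $L>0$, $B_n\to_dW$ in $D[-L,L]$, and $Z_n(u,z)=B_n(z)+z^2-uz+o_p(1)$ uniformly in $|u|\le A$ and $|z|\le L$.*

(b) *There are random variables $\rho_n=O_p(1)$ such that $Z_n(u,z)>0$ whenever $|u|\le A$ and $|z|>\rho_n$.*

**Proof.** With $t=t_0+hz$, we have exactly
$$
Z_n(u,z)=B_n(z)+\frac{V(t)-\theta_0G(t)}{rbh^2}-\sigma(e^{u/\sigma}-1)\frac{G(t)}{rh}-\frac{na_u}\sigma(G_n-G)(t). \tag{A.4}
$$
Since $|(G_n-G)(t)|\le h|z|\,\|H_n-H\|_\infty$, the last term is $|z|\,O_p(n^{-1/6})$, uniformly in $z$ and $|u|\le A$. The second and third terms converge to $z^2$ and $-uz$ uniformly on compact sets. This gives the second assertion of (a).

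The increments of $\sigma B_n$ over disjoint intervals are centred multinomial counts. A subinterval of $[-L,L]$ of length $\ell$ has cell probability $p$ with $np/\sigma^2=\ell\{1+o(1)\}$, uniformly over subintervals. So the variances of the increments of $B_n$ tend to the lengths of the intervals, and their covariances tend to zero. Each observation contributes at most $1/\sigma$ in absolute value, so Lindeberg's theorem gives finite-dimensional convergence to $W$.

For (W1), let $\alpha,\beta$ be the centred indicators of two disjoint cells with probabilities $p,q$. Then $E\alpha^2\beta^2\le3pq$ and $E\alpha\beta=-pq$. The expected product of the two squared centred counts is
$$
nE\alpha^2\beta^2+n(n-1)\{E\alpha^2E\beta^2+2(E\alpha\beta)^2\}\le3n^2pq .
$$
Dividing by $\sigma^4$ verifies the moment condition and proves (a).

For (b), let $t'$ lie strictly between $t_0$ and $t$. Given the values of $V_n$ at $t$ and at all points beyond $t$ on that side of $t_0$, the count $n|V_n(t')|$ is binomial with parameters $n|V_n(t)|$ and $V(t')/V(t)$. Hence $V_n(t)/V(t)$ is a martingale as $t$ moves towards $t_0$ from either side. It has mean 1 and variance at most $1/(n|V(t)|)$. Doob's inequality gives
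$$
E\sup_{|t-t_0|\ge h}\Big(\frac{V_n(t)}{V(t)}-1\Big)^2\le\frac4{nV(t_0+h)}+\frac4{n|V(t_0-h)|}=O(\sigma^{-2}).
$$
By (A.3), $n|V(t_0+hz)|/\sigma\le c_1\sigma|z|/(r\theta_0)$. Therefore $\sup_{|z|\ge1}|B_n(z)/z|=O_p(1)$.

Since $|G(t)|\le h|z|$, the third term of (A.4) is at most a constant times $|z|$ in absolute value. Using (A.3) for the second term, we obtain
$$
Z_n(u,z)\ge\frac{c_2}{rb}z^2-R_n|z|\qquad(|u|\le A,\ |z|\ge1),
$$
where $R_n=O_p(1)$ does not depend on $u$ or $z$. Take $\rho_n=1\vee(rbR_n/c_2)$. ∎

**Proof of Theorem 3.1.** Let $s_n(u)=S_n(a_u)/\sigma$. Substituting $a=a_u$ in (3.3), and recalling Lemma 2.1, we have
$$
2\log\xi_n(\theta_0)=2J(s_n),\qquad\mathbb D=2J(s).
$$
Give the continuous nonincreasing functions the topology of locally uniform convergence. Then $J$ is almost surely continuous at $s$. Indeed, $s(-A)>0>s(A)$ for some $A$, the same inequalities hold for all nearby functions, and for such functions $J$ is an integral over $[-A,A]$. It therefore suffices to show that $s_n\to_ds$ in $C[-A,A]$ for each fixed $A$.

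Put $z_k=(T_{(k)}-t_0)/h$. The sequences $\sigma Z_n(u,z_k)$ and $C_{a_u}(k)$ have the same increments in $k$, so
$$
s_n(u)=\min_{k\ge m}Z_n(u,z_k)-\min_{k\le m}Z_n(u,z_k).
$$
The function $Z_n(u,\cdot)$ decreases between consecutive $z_k$, jumps by at most $1/\sigma$ at each of them, and is constant after the last. The two minima are thus within $1/\sigma$ of the infima over $z\ge z_m$ and $z\le z_m$. On $[z_m,0]$ the function varies by at most $a_un(t_0-T_{(m)})/\sigma$. This is $O_p(1/\sigma)$, because
$$
P\{n(t_0-T_{(m)})>y\}\le\{1-|V(t_0-y/n)|\}^n\to e^{-r\theta_0y}.
$$
Hence, uniformly in $|u|\le A$,
$$
s_n(u)=\inf_{z\ge0}Z_n(u,z)-\inf_{z\le0}Z_n(u,z)+o_p(1). \tag{A.5}
$$

For $x\in D[-L,L]$, define $\Phi_L(x)\in C[-A,A]$ by
$$
\Phi_L(x)(u)=\inf_{0\le z\le L}\{x(z)+z^2-uz\}-\inf_{-L\le z\le0}\{x(z)+z^2-uz\}.
$$
This map is Lipschitz in the uniform norm and $W$ is continuous, so Lemma A.1(a) gives $\Phi_L(B_n)\to_d\Phi_L(W)$. Almost surely, $\Phi_L(W)=s$ on $[-A,A]$ for all large $L$.

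Since $Z_n(u,0)=0$, Lemma A.1(b) shows that on the event $\{\rho_n\le L\}$ both infima in (A.5) can be restricted to $|z|\le L$. By Lemma A.1(a), for every $\epsilon>0$,
$$
\limsup_nP\Big\{\sup_{|u|\le A}|s_n(u)-\Phi_L(B_n)(u)|>\epsilon\Big\}\le\limsup_nP(\rho_n>L).
$$
The right side tends to zero as $L\to\infty$, so (W2) gives $s_n\to_ds$. ∎

**Proof of Corollary 3.1.** Apply Lemma 3.1 to the pairs $(\delta_{(i)},w_i)$ in reverse order. This gives (3.3) with
$$
S_n(a)=\max_{k\ge m}C_a(k)-\max_{k\le m}C_a(k).
$$
The second bound in (A.3) now holds for $\theta_0G-V$. The proof of Lemma A.1 therefore yields $Z_n(u,z)=B_n(z)-z^2-uz+o_p(1)$ in (a), and $Z_n(u,z)<0$ in (b). The proof of Theorem 3.1, with suprema for infima, shows that $s_n$ converges in distribution to
$$
u\mapsto\max_{z\ge0}\{W(z)-z^2-uz\}-\max_{z\le0}\{W(z)-z^2-uz\}.
$$
This is (2.1) for the Brownian motion $-W(-z)$, so $2J(s_n)\to_d\mathbb D$. ∎

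**Proof of Corollary 3.2.** With probability tending to one, $\hat M_n$ and $M$ lie on the same side of $t_0$. The block of coordinates on the far side of $\hat M_n$ contributes equally to both maxima and cancels. Lemma 3.1, or its reversed form, applies to the remaining block. The only change in $S_n$ is that $k$ is restricted to $k\le m_n$ if $t_0<M$, and to $k\ge m_n$ if $t_0>M$. In (A.5), or its version with suprema, time is accordingly restricted to $I_n=[0,T_{(m_n)}]$ or $I_n=[T_{(m_n)},\tau_H]$.

For every small $\epsilon>0$, $H$ gives positive mass to $(M-\epsilon,M-\epsilon/2)$. Together with $\hat M_n\to_pM$, this implies $T_{(m_n)}\to_pM$.

Monotonicity between $t_0$ and $M$ shows that $V(M)-\theta_0G(M)$ is nonzero, with the sign of $\lambda'(t_0)$. By continuity, $V-\theta_0G$ keeps this sign within some distance $\eta>0$ of $M$. Thus (A.3), with the appropriate sign, holds on $I=[0,M+\eta]$ or $I=[M-\eta,\tau_H]$, respectively, and so does the corresponding form of Lemma A.1.

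With probability tending to one, $I_n$ lies inside $I$ and contains a fixed neighbourhood of $t_0$. The restriction to $|z|\le L$ following (A.5) therefore remains valid, and the rest of the proof of Theorem 3.1 or Corollary 3.1 applies unchanged. ∎
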